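# A Short Convergence Proof for a Numerical Approximation of Relaxed Variational Problems

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of Roubíček's theorem on the finite-element approximation of coercive variational problems relaxed by generalized Young functionals. As in the original theorem, the quasiconvex envelopes of the test functions must be polyconvex or identically $-\infty$, the meshes must be regular, and the limit passage uses a continuity assumption on the extended potential. The proof rests on a single separation argument. It needs no representation by Young measures, no analysis of concentrations, and no weak continuity of minors.

*Keywords:* Relaxation, generalized Young functionals, polyconvexity, finite elements.

*2020 Mathematics Subject Classification:* 49J45, 49M25, 65N30.

## 1. Introduction

This note concerns the vectorial variational problem

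$$\text{minimize}\quad \Phi(u)=\int_\Omega\varphi(x,u(x),\nabla u(x))\,\mathrm dx\qquad\text{for } u\in W:=W^{1,p}(\Omega;\mathbb R^m).\tag{P}$$

Here $\Omega\subset\mathbb R^n$ is a bounded polyhedral Lipschitz domain, $\varphi$ is a coercive Carathéodory function, and $\min(m,n)<p<+\infty$. We write $B_r$ for the closed ball of radius $r$ in $W$, and $|E|$ and $\chi_E$ for the measure and the indicator function of a set $E$.

Without quasiconvexity of $\varphi(x,u,\cdot)$, the infimum in (P) need not be attained. Building on an idea of Young [13], Roubíček [10] extended (P) to pairs $(u,\eta)$, where $\eta$ is a linear functional on a space $H$ of integrands and is generated by gradients. In [11] he discretized this relaxed problem, replacing the last requirement by finitely many equations for the minors. His convergence theorem [11, Proposition 3.2] assumes that the test functions defining $H$ have quasiconvex envelopes that are polyconvex or identically $-\infty$. It states that the discrete problems are solvable and that their solutions have convergent subsequences. If the extended potential is continuous, the limits solve the relaxed problem.

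The difficulty is to show that every discrete admissible $\eta$ is generated by gradients. In [11] this is deduced from a characterization in [9], combined with a non-concentration result from [10]. We prove it directly, by separating $\eta$ in $H^*$ from an explicit set of periodic oscillations. The rest of the theorem then follows by compactness.

The use of the Hahn–Banach theorem to produce generating gradients is due to Kinderlehrer and Pedregal [5, 6]. A streamlined version for linear growth, including the subdivision of a cube that we also use, is in Kristensen and Raiţă [7, Sect. 3.3]. Our contribution is only the shorter route to the theorem of [11]. The setting is recalled in Sect. 2, the theorem is proved in Sect. 3, and the proofs are compared in Sect. 4.

## 2. Generalized Young functionals and the problem (RP)

All assumptions in this section come from [11]. Let $\mathrm{adj}_sA\in\mathbb R^{\sigma(s)}$ list the $s\times s$ minors of $A\in\mathbb R^{mn}$, with $\mathrm{adj}_0=1$ and $\mathrm{adj}_1=\mathrm{id}$. A function of $A$ is *polyaffine*, respectively *polyconvex* [1], if it is an affine, respectively a real convex, function of the vector of all minors. Writing $[g\otimes v](x,A)=g(x)\cdot v(A)$, we put

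$$H=\Big\{h_0+\sum_{s=0}^{\min(m,n)}g_s\otimes\mathrm{adj}_s;\ \ h_0\in G\otimes V,\ \ g_s\in L^{p/(p-s)}(\Omega;\mathbb R^{\sigma(s)})\Big\}.\tag{2.1}$$

Here $G$ is a separable subalgebra of $L^\infty(\Omega)$ containing $C(\bar\Omega)$. The linear space $V\subset C(\mathbb R^{mn})$ contains the minors of order $s\ge1$, is normed by $\sup_A|v(A)|/(1+|A|^p)<+\infty$, and is separable. Its essential property is

$$\forall v\in V:\quad v^\#\equiv-\infty\ \text{ or }\ v^\#\text{ is polyconvex},\tag{2.2}$$

where the quasiconvex envelope $v^\#$ is defined, with $Q=(0,1)^n$, by

$$v^\#(A)=\inf_{w\in W_0^{1,\infty}(Q;\mathbb R^m)}\int_Qv(A+\nabla w(\xi))\,\mathrm d\xi .\tag{2.3}$$

Taking means over $\Omega$ instead of $Q$ gives the same function, because either domain can be almost filled by disjoint scaled translates of the other.

The space $H$ is separable under the seminorm

$$\|h\|_H=\inf\Big(\operatorname*{ess\,sup}_{x\in\Omega}\,\sup_A\frac{|h_0(x,A)|}{1+|A|^p}+\sum_s\|g_s\|_{L^{p/(p-s)}}\Big),$$

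the infimum being over all representations (2.1) of $h$. For $y\in L^p(\Omega;\mathbb R^{mn})$ define $\langle i_H(y),h\rangle=\int_\Omega h(x,y(x))\,\mathrm dx$. By Hölder's inequality, $i_H$ maps bounded sets to bounded subsets of $H^*$. It is also (norm, weak\*)-continuous, by the continuity of Nemytskii mappings, since $|h(x,A)|\le a_h(x)+C_h|A|^p$ with $a_h\in L^1(\Omega)$.

The *generalized Young functionals* form the weak\* closure $Y_H^p$ of the range of $i_H$. The set $G_H^p$ consists of the weak\* limits of sequences $i_H(\nabla u_k)$ with $u_k\in W$.

We give $W\times H^*$ the weak$\times$weak\* topology and put

$$i(u)=(u,i_H(\nabla u)),\qquad X=\operatorname{cl}\,i(W),\qquad X_r=\operatorname{cl}\,i(B_r).$$

Each $X_r$ is compact and metrizable, because it is closed and bounded, $W$ is reflexive, and both $W$ and $H$ are separable.

We assume the coercivity

$$\varphi(x,u,A)\ge a(x)+b|u|^p+c|A|^p\qquad\text{with } a\in L^1(\Omega),\ b,c>0.\tag{2.4}$$

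The extended potential $\bar\Phi:W\times G_H^p\to\mathbb R$ is assumed to satisfy

$$\forall z\in X:\quad\bar\Phi(z)=\liminf_{i(u)\to z}\Phi(u)=\sup_N\,\inf\{\Phi(u);\ i(u)\in N\},\tag{2.5}$$

where $N$ ranges over the open neighbourhoods of $z$. In particular, this lower limit is finite on $X$. The further assumption of [11] that $H$ contains an integrand majorizing $|A|^p$ will not be needed.

Consider the equations

$$\langle\eta,g\otimes\mathrm{adj}_s\rangle=\int_\Omega g\cdot\mathrm{adj}_s\nabla u\,\mathrm dx\qquad\text{for all } g\in L^{p/(p-s)}(\Omega;\mathbb R^{\sigma(s)}).\tag{M$_s$}$$

By density it suffices to test with $g\in G^{\sigma(s)}$, so (M$_s$) is the constraint written $\mathrm{adj}_s\nabla u=(1\otimes\mathrm{adj}_s)\bullet\eta$ in [11]. The relaxed problem is

$$\text{minimize}\quad\bar\Phi(u,\eta)\qquad\text{subject to}\quad u\in W,\ \ \eta\in G_H^p,\ \ (\mathrm M_1).\tag{RP}$$

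**Lemma 2.1.** *Under the above assumptions:*

a) *$\bar\Phi$ is lower semicontinuous on $X$, $\ \bar\Phi\ge\inf(\mathrm P)$ on $X$, and $\bar\Phi\circ i\le\Phi$;*

b) *for each $t\in\mathbb R$, the set $\{z\in X;\ \bar\Phi(z)\le t\}$ lies in some $X_r$;*

c) *$X$ is the admissible set of* (RP).

**Proof.** Part a) is immediate from (2.5). For b), use (2.4) to choose $r$ with $\{\Phi<t+1\}\subset B_r$. If $\bar\Phi(z)\le t$, then every neighbourhood of $z$ meets $i(B_r)$.

By b), any $(u,\eta)\in X$ lies in some $X_r$, so it is the limit of a sequence $i(u_k)$. Hence $\eta\in G_H^p$, and (M$_1$) is the limit of the identity $\langle i_H(\nabla u_k),g\otimes\mathrm{id}\rangle=\int_\Omega g\cdot\nabla u_k\,\mathrm dx$.

Conversely, let $i_H(\nabla u_k)\to\eta$ and let (M$_1$) hold. The same identity shows that $\nabla u_k\to\nabla u$ weakly in $L^p$. Add constants so that each $u_k$ has the same mean as $u$. By Poincaré's inequality, $u_k\to u$ weakly in $W$, so $(u,\eta)\in X$. $\square$

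## 3. Discretization of (RP)

Let $\{\mathcal T_d\}_{d>0}$ be a regular family of simplicial triangulations of $\Omega$ with mesh size at most $d$. Let $U_d\subset W$ be the space of element-wise affine functions. We use the standard fact that

$$\forall u\in W:\quad\operatorname{dist}_W(u,U_d)\to0\quad\text{as } d\to0,\tag{3.1}$$

which follows from the density of smooth functions and the interpolation estimates in [2].

For $h\in H$ and $E\in\mathcal T_d$ put

$$h_E(A)=\frac1{|E|}\int_Eh(x,A)\,\mathrm dx,\qquad P_dh=\sum_{E\in\mathcal T_d}\chi_E\otimes h_E .$$

As in [11], $P_d$ is taken to be a continuous projector on $H$, which it is when $G$ contains the functions $\chi_E$. Each $h_E$ is an element of $V$ plus a constant, so the alternative in (2.2) holds for $h_E$ too. The discrete problem is

$$\text{minimize}\quad\bar\Phi(u,\eta)\qquad\text{subject to}\quad u\in U_d,\ \ \eta\in P_d^*Y_H^p,\ \ (\mathrm M_s)\text{ for }1\le s\le\min(m,n).\tag{RP$_d$}$$

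We denote its admissible set by $F_d$.

**Lemma 3.1.** *Under the above assumptions, in particular* (2.2), *we have $F_d\subset X$.*

**Proof.** Fix $(u,\eta)\in F_d$ and let $A_E=\nabla u|_E$. Consider all families $w=(w_E)_{E\in\mathcal T_d}$ of functions $w_E\in W_0^{1,\infty}(Q;\mathbb R^m)$, each extended periodically to $\mathbb R^n$. Let $K$ be the set of the corresponding functionals

$$\langle\eta_w,h\rangle=\sum_E|E|\int_Qh_E(A_E+\nabla w_E(\xi))\,\mathrm d\xi .$$

We will show that $\{u\}\times K\subset X$ and that $\eta$ lies in the weak\* closure $\bar K$. Since $X$ is closed, this proves the lemma.

*Step 1: $(u,\eta_w)\in X$.* On each cube $(j+Q)/k$, $j\in\mathbb Z^n$, that is contained in an element $E$, put $u_k(x)=u(x)+w_E(kx)/k$. Elsewhere put $u_k=u$. The perturbations vanish on the boundaries of the cubes, so $u_k\in W$. Moreover, $u_k\to u$ uniformly with uniformly bounded gradients, hence weakly in $W$.

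On $E$ we have $\nabla u_k(x)=A_E+\nabla w_E(kx)$ outside a set whose measure tends to zero. By the Riemann–Lebesgue lemma [3, Chap. 2], $f(k\,\cdot)\to\int_Qf$ weakly\* in $L^\infty$ for every bounded measurable $Q$-periodic $f$. Therefore

$$\int_Eg\,v(\nabla u_k)\,\mathrm dx\ \to\ \int_Eg\,\mathrm dx\int_Qv(A_E+\nabla w_E)\,\mathrm d\xi$$

for $g\in L^1(\Omega)$ and continuous $v$. Every $h\in H$ is a finite sum of such products $g\otimes v$. So the bounded sequence $i_H(\nabla u_k)$ converges weakly\* to $\eta_w$, and $i(u_k)\to(u,\eta_w)$.

*Step 2: $\bar K$ is convex.* Given two families $w$ and $w'$, define on $Q$

$$w''_E(\xi)=\begin{cases}\tfrac12w_E(2\xi)&\text{if }\xi_1<\tfrac12,\\[2pt] \tfrac12w'_E(2\xi)&\text{if }\xi_1\ge\tfrac12.\end{cases}$$

Both expressions vanish on the faces of the $2^n$ subcubes of side $\frac12$, so $w''_E\in W_0^{1,\infty}(Q;\mathbb R^m)$. A change of variables gives $\eta_{w''}=\frac12(\eta_w+\eta_{w'})$. Thus $K$ is midpoint convex, and its closure is convex.

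*Step 3: $\eta\in\bar K$.* Otherwise the Hahn–Banach theorem yields $h\in H$ with

$$\langle\eta,h\rangle<\inf_w\,\langle\eta_w,h\rangle=\sum_E|E|\,h_E^\#(A_E).\tag{3.2}$$

The equality is the definition (2.3), since the $w_E$ vary independently. In particular, no $h_E^\#(A_E)$ equals $-\infty$, so every $h_E^\#$ is polyconvex by (2.2). A supporting hyperplane of the underlying convex function gives a polyaffine $q_E$ with

$$q_E\le h_E^\#\le h_E,\qquad q_E(A_E)=h_E^\#(A_E).$$

The integrand $q=\sum_E\chi_E\otimes q_E$ belongs to $H$ and satisfies $P_dq=q\le P_dh$.

Write $\eta=P_d^*\zeta$ with $\zeta\in Y_H^p$. The functional $\zeta$ is order preserving and satisfies $\langle\zeta,\chi_E\otimes1\rangle=|E|$, because every $i_H(y)$ has these weak\* closed properties. Hence also $\langle\eta,\chi_E\otimes1\rangle=|E|$. Together with the constraints (M$_s$), this gives $\langle\eta,q\rangle=\sum_E|E|\,q_E(A_E)$. Consequently

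$$\langle\eta,h\rangle=\langle\zeta,P_dh\rangle\ \ge\ \langle\zeta,P_dq\rangle=\langle\eta,q\rangle=\sum_E|E|\,h_E^\#(A_E),$$

which contradicts (3.2). $\square$

For the limit passage, [11] assumes that

$$\forall r>0:\quad\bar\Phi\text{ is weakly}\times\text{weakly* continuous on } B_r\times G_H^p.\tag{3.3}$$

**Proposition 3.2** (Roubíček [11, Proposition 3.2]). *Let the assumptions of* Sect. 2 *and the above assumptions on $\mathcal T_d$ and $P_d$ hold. Then every* (RP$_d$) *has a solution $(u_d,\eta_d)$, and every sequence of such solutions with $d\to0$ has a subsequence converging weakly$\times$weakly\*. If* (3.3) *holds as well, the limit of each such subsequence solves* (RP), *and*

$$\min(\mathrm{RP}_d)\to\min(\mathrm{RP})=\inf(\mathrm P).$$

**Proof.** By Lemma 3.1 and $P_d^2=P_d$,

$$F_d=\{(u,\eta)\in X;\ \ u\in U_d,\ \ P_d^*\eta=\eta,\ \ (\mathrm M_s)\text{ for }1\le s\le\min(m,n)\}.$$

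This set contains $i(U_d)$, since gradients of functions in $U_d$ are element-wise constant. It is also closed. Indeed, $U_d$ is finite-dimensional, so it is weakly closed and the right-hand sides of (M$_s$) are weakly continuous on it.

By Lemma 2.1 a) and b), the set $\{z\in F_d;\ \bar\Phi(z)\le\bar\Phi(i(0))\}$ is a nonempty closed subset of some $X_r$, with $r$ independent of $d$. The lower semicontinuous function $\bar\Phi$ attains its minimum on this compact set, so (RP$_d$) is solvable. All solutions lie in the compact metrizable set $X_r$, which gives the convergent subsequences.

Now assume (3.3). Given $\tilde u\in W$, use (3.1) to choose $\tilde u_d\in U_d$ converging to $\tilde u$ in norm. Then $i(\tilde u_d)\in F_d$ and $i(\tilde u_d)\to i(\tilde u)$, so

$$\limsup_{d\to0}\,\min(\mathrm{RP}_d)\le\limsup_{d\to0}\bar\Phi(i(\tilde u_d))=\bar\Phi(i(\tilde u))\le\Phi(\tilde u).\tag{3.4}$$

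Since $\tilde u$ is arbitrary and $\bar\Phi\ge\inf(\mathrm P)$ on $X\supset F_d$, we obtain $\min(\mathrm{RP}_d)\to\inf(\mathrm P)$.

Any limit $z$ of discrete solutions lies in $X$, and lower semicontinuity gives $\bar\Phi(z)\le\inf(\mathrm P)$. By Lemma 2.1 a) and c), $z$ solves (RP) and $\min(\mathrm{RP})=\inf(\mathrm P)$. $\square$

## 4. Comparison with earlier proofs and final remarks

The proof in [11] draws on the following results, which we describe as they are quoted there:

- the inclusion $P_d^*Y_H^p\subset Y_H^p$, from [9];
- a non-concentration result and the relaxation theorem, from [10];
- the characterization of non-concentrating gradient functionals by minors, from [9];
- the weak continuity of minors [8].

It then approximates a relaxed solution by a diagonal construction. None of these is used above. Lemma 3.1 handles all admissible functionals at once, and the minors have to be continuous only on the finite-dimensional space $U_d$. In (3.4) only ordinary Sobolev functions are approximated.

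The general characterizations of gradient Young measures [4, 5, 6, 7, 12] work with measures and with Jensen inequalities for quasiconvex test functions. They do not apply directly here, since $\eta$ acts only on $H$, and $H$ need not contain the envelopes $h_E^\#$. The simplification comes from separating in $H^*$ itself and comparing $P_dh$ with the polyaffine integrand $q$, which always lies in $H$. Only the positivity of $\zeta$ and the constraints are then needed. No truncation or decomposition of generating sequences occurs, and no separate passage from homogeneous to inhomogeneous measures is required.

**Remark 4.1.** Admissible functionals can concentrate, so Lemma 3.1 covers a case that the appeal to non-concentration in [11] does not. Take $m=n=1$, $\Omega=(0,1)$ and $V=C_0(\mathbb R)+\operatorname{span}\{\mathrm{id},|\cdot|^p\}$. Let $\zeta$ be a weak\* cluster point of $i_H(k^{1/p}\chi_{(0,1/k)})$, and let $\eta=P_d^*\zeta$. Then $(0,\eta)\in F_d$, and

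$$\langle\eta,1\otimes v\rangle=v(0)\quad\text{for } v\in C_0(\mathbb R),\qquad\langle\eta,1\otimes|\cdot|^p\rangle=1 .$$

No Young measure represents $\eta$: the first relation would force it to be $\delta_0$ almost everywhere, contradicting the second.

**Remark 4.2.** Assumption (3.3) enters only in (3.4). It can be replaced by the norm continuity of $\Phi$, since then $\bar\Phi(i(\tilde u_d))\le\Phi(\tilde u_d)\to\Phi(\tilde u)$. This covers every $\varphi$ that satisfies, in addition to the assumptions of Sect. 2, a bound $\varphi(x,u,A)\le a_1(x)+C(|u|^p+|A|^p)$ with $a_1\in L^1(\Omega)$.

Condition (2.2) is automatic for $\min(m,n)=1$ and remains a real restriction otherwise. The optimality conditions and error estimates of [11, Sects. 4 and 5] are separate results and are not treated here.
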